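# Error accumulation in the universal accelerated primal-dual method for piecewise linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence bound for Luo's universal accelerated primal-dual method contains the sum of all past line search tolerances, and gives the rate $O(k^{-1/2}\ln k)$ for nonsmooth objectives. We ask whether these errors really accumulate on a fixed piecewise linear problem. Without constraints they do not: with the prox-function $\|x\|^2$, the unmodified method has the exact rate $k^{-3/2}$ unless it meets a zero subgradient. With affine constraints, a looser tolerance, for which the known bound does not even give convergence, yields the rate $O(1/k)$. On matrix games the answer depends on the prox-function. The entropy prevents accumulation on generic games when the tolerance is small, whereas the Euclidean distance attains the known bound, including its logarithm, on a $3\times2$ game.

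## 1. Introduction

This paper is concerned with the problem
$$\min_{x\in Q}\{h(x):Ax=b\},\qquad h=\max_{1\le i\le N}\ell_i,\quad \ell_i(x)=\langle p_i,x\rangle+r_i,\tag{1.1}$$
where $Q$ is $\mathbb R^n$ or the simplex $\Delta_n$, and $h$ is accessed only through values and subgradients. Matrix games, basis pursuit and least absolute deviations have this form.

Nesterov's universal fast gradient method [13] treats a nonsmooth function as a smooth one with errors, and in the worst case acceleration makes such errors add up [3]. Luo's universal accelerated primal-dual (UAPD) method [10] ties the admissible error to its own rate parameter $\beta_k$. Its tolerance is the case $q=1$ of
$$\delta_k=\delta\,\beta_k\,k^{-q},\qquad \delta>0,\quad 0\le q\le1.$$
For $A=O$, the analysis in [10] gives
$$h(x_k)-h^*\le\beta_k\Big(E_0+\frac\delta2\sum_{j=1}^kj^{-q}\Big),\qquad \beta_k=O(k^{q/2-1}),\tag{1.2}$$
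where $E_0$ is the initial Lyapunov value. This is $O(k^{-1/2}\ln k)$ for $q=1$ and $O(k^{-q/2})$ for $q<1$. We ask whether, on a fixed problem (1.1), the sum in (1.2) is really there.

The order $k^{-1/2}$ is optimal uniformly over all dimensions [11], and sharper worst-case guarantees are studied in [18]. Faster rates for (1.1) are available from other algorithms. Smoothing [12] uses the explicit form of $h$, while restarts [15, 17] and bundle-level methods [8] exploit growth conditions and can converge linearly. For UAPD and the fast gradient method themselves, we know of no rate better than $k^{-1/2}$ on (1.1). Nor does (1.2) explain the observation in [10, Section 6.1] that the entropy converges faster than the Euclidean distance on matrix games, although the two line searches behave alike.

Our contributions are the following.

- For unconstrained problems, $0<q\le1$ and the prox-function $\frac\rho2\|x\|^2$ with $\rho>1$, the error has the order of the *current* tolerance $\delta_k$. The exact rate is $k^{-1-q/2}$, which is $k^{-3/2}$ for Luo's tolerance.
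- For affinely constrained problems, the choice $q=0$ gives the rate $O(1/k)$.
- For matrix games with a unique equilibrium and small $\delta$, the entropy removes the sum from (1.2). With the Euclidean distance, (1.2) is attained on an explicit class of such games.

The main tool is an inequality in the spirit of the perceptron cycling theorem [1]. We prove it by induction on the pieces in use, as in Robinson's analysis of fictitious play [14]. Accelerated methods can be viewed as a game between an optimistic best response and mirror descent [16]. From that viewpoint the closest result is the bounded energy of optimistic fictitious play in $2\times2$ games [9]. We also borrow the device of subtracting two Lyapunov functions from [2, 7]. Our Euclidean lower bound rests on the failure of projected steps to stay on the optimal face, which is known in stochastic optimization [4].

Section 2 recalls the method and Section 3 states the results. The longer proofs are in Sections 4–6, and Section 7 gives examples.

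## 2. Preliminary

### 2.1. Notations

We assume that the solution set $X^*$ of (1.1) is nonempty, and write $h^*$ for the optimal value and $G=\max_i\|p_i\|$. The letters $C,c$ denote positive constants that do not depend on the iteration number and may change from line to line. The prox-function $\phi$ is $1$-strongly convex, and $D$ is its Bregman divergence.

We use Hoffman's bound [6]: the distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times the residual, and the constant does not depend on the right-hand side.

### 2.2. The method

We consider UAPD with $g=0$, $\mu=0$ and $\gamma_0=1$ in the notation of [10]. Other values of $\gamma_0$ reduce to this one by rescaling. Put
$$s_k=1/\beta_k,\qquad a_k=\alpha_k/\beta_k,\qquad w_k=\delta(k+1)^{-q}.$$
Starting from $s_0=1$, $M_0>0$, $x_0,v_0\in Q$ and $\lambda_0$, the iteration reads
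$$\begin{aligned}
a_k&=(M_{k+1}/s_k+\|A\|^2)^{-1/2},\qquad s_{k+1}=s_k+a_k,\\
y_k&=(s_kx_k+a_kv_k)/s_{k+1},\qquad \widehat\lambda_k=\lambda_k+a_k(Av_k-b),\\
v_{k+1}&=\operatorname*{argmin}_{v\in Q}\{a_k\langle p_{i_k}+A^\top\widehat\lambda_k,v\rangle+D(v,v_k)\},\\
x_{k+1}&=(s_kx_k+a_kv_{k+1})/s_{k+1},\qquad \lambda_{k+1}=\lambda_k+a_k(Av_{k+1}-b).
\end{aligned}\tag{2.1}$$
Here $i_k$ is any index active at $y_k$, and $M_{k+1}$ is the first of $M_k,2M_k,4M_k,\dots$ for which
$$h(x_{k+1})-\ell_{i_k}(x_{k+1})\le\frac{M_{k+1}}2\|x_{k+1}-y_k\|^2+\frac{w_k}{2s_{k+1}}.$$

Let $e_k=s_{k+1}[h(x_{k+1})-\ell_{i_k}(x_{k+1})]$. Since $s_{k+1}(x_{k+1}-y_k)=a_k(v_{k+1}-v_k)$, we have
$$e_k\le2Ga_k\|v_{k+1}-v_k\|,\qquad e_k\le\frac{s_k}{2s_{k+1}}\|v_{k+1}-v_k\|^2+\frac{w_k}2.\tag{2.2}$$

Suppose $A=O$. Then $\|v_{k+1}-v_k\|\le Ga_k$, so $e_k\le2G^2a_k^2$. Moreover $s_{k+1}h(x_{k+1})\le s_kh(x_k)+a_k\ell_{i_k}(v_{k+1})+e_k$, and the optimality of $v_{k+1}$ gives, for all $x\in Q$,
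$$s_{k+1}h(x_{k+1})+D(x,v_{k+1})\le s_kh(x_k)+D(x,v_k)+a_k\ell_{i_k}(x)+e_k-D(v_{k+1},v_k).\tag{2.3}$$
Hence the Lyapunov function $E_k(x)=s_k[h(x_k)-h(x)]+D(x,v_k)$ satisfies
$$E_{k+1}(x)-E_k(x)\le\frac{w_k}2+\frac{s_k}{2s_{k+1}}\|v_{k+1}-v_k\|^2-D(v_{k+1},v_k)\le\frac{w_k}2.\tag{2.4}$$
This is the one-step estimate of [10], rescaled.

### 2.3. Line search

**Lemma 2.1.** There are constants $C,c_0,\kappa_0$, depending only on $G$, $M_0$, $\|A\|$ and $\max\{\delta,1\}$, such that
$$M_{k+1}\le Cs_k/w_k,\qquad c_0\sqrt{w_k}\le a_k\le\sqrt{s_k/M_0},\qquad ka_k\le Cs_k,\qquad s_k\le C(k+1)^2,$$
and $a_t\le\kappa_0a_k$ for $k\le t\le2k$.

*Proof.* See Appendix A. ∎

In particular $s_k\ge c\sqrt\delta\,k^{1-q/2}$, and for every $K>0$,
$$a_k\le K\sqrt{w_k}\quad\Longrightarrow\quad c_0\sqrt{w_k/2}\le a_t\le\kappa_0K\sqrt{w_k}\quad\text{for }k\le t\le2k.\tag{2.5}$$

## 3. Main Results

### 3.1. A cycling inequality

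Let $h=\max_i\ell_i$ be defined on a Euclidean space, and let $\kappa\ge1$ and $a>0$. A *$\kappa$-run at scale $a$* is a sequence $(s_k,x_k,v_k)$ with $s_k\ge0$, steps $a_k\in[a,\kappa a]$ and indices $i_k$ such that
$$s_{k+1}=s_k+a_k,\qquad v_{k+1}=v_k-a_kp_{i_k},\qquad s_{k+1}x_{k+1}=s_kx_k+a_kv_{k+1},\qquad e_k\le\kappa a^2.$$
Its energy is $E_k(x)=s_k[h(x_k)-h(x)]+\frac12\|v_k-x\|^2$. The one-step estimate allows the energy to grow by $\kappa a^2$ at each step. In fact the total growth is $O(a^2)$.

**Lemma 3.1.** There are $C,c>0$, depending only on $\kappa$ and the slopes $p_i$, such that every $\kappa$-run at scale $a$ satisfies
$$E_l(x)\le E_k(x)+Ca^2-ca\|v_l-v_k\|\qquad\text{for all }x\text{ and all }k\le l.$$

**Lemma 3.2.** Suppose that all $r_i=0$ and $h\ge0$. Let $P$ be the orthogonal projection onto the span of $\{h=0\}$. There are $W\in\mathbb N$ and $C>0$, depending only on $\kappa$ and the slopes, such that every $\kappa$-run at scale $a$ satisfies
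$$E_{k+W}(0)\le\max\{E_k(0)-a^2,\ Ca^2+\|Pv_k\|^2\}.$$

*Proof.* See Section 4. ∎

A first consequence concerns Nesterov's method with a constant step $\eta$, for which the general theory [3] has an error term of order $k\eta G^2$.

**Corollary 3.3.** In (2.1), let $Q=\mathbb R^n$, $A=O$, $\phi=\frac12\|\cdot\|^2$, $s_0=0$ and $v_0=x_0$. Replace the line search by $a_k^2=\eta s_{k+1}$, so that $x_{k+1}=y_k-\eta p_{i_k}$. Then
$$h(x_k)-h(x)\le\frac{2\|x_0-x\|^2}{\eta(k+1)^2}+C\eta\qquad\text{for all }x\text{ and }k\ge1,$$
where $C$ depends only on the slopes.

*Proof.* By induction $\eta(k+2)/2\le a_k\le\eta(k+1)$. So the steps with $2^j\le k+1<2^{j+1}$ form a run at scale $2^{j-1}\eta$, with $\kappa=4+32G^2$. Summing Lemma 3.1 over these blocks gives $E_k(x)\le\frac12\|x_0-x\|^2+C\eta^2k^2$. Divide by $s_k\ge\eta(k+1)^2/4$. ∎

### 3.2. Rates of UAPD

**Theorem 3.4.** Let $Q=\mathbb R^n$, $A=O$, $\phi=\frac\rho2\|\cdot\|^2$ and $\delta>0$. Assume $p_{i_k}\ne0$ for all $k$ (otherwise some $y_k$ is an exact solution).

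(i) If $\rho>1$ and $0<q\le1$, then $x_k$ converges to a solution and
$$0<\limsup_{k\to\infty}k^{1+q/2}\,[h(x_k)-h^*]<\infty.$$

(ii) If $\rho=1$, $q=1$ and the solution is unique, then $h(x_k)-h^*=O(1/k)$.

*Proof.* See Section 5. ∎

**Theorem 3.5.** Let $Q=\mathbb R^n$, $A\ne O$, $\phi=\frac12\|\cdot\|^2$, $q=0$ and $\delta>0$. Then
$$|h(x_k)-h^*|+\|Ax_k-b\|=O(1/k).$$

*Proof.* Translate a solution to the origin, so that $b=0$. By Lemma 2.1 and (2.1), $c\le a_k\le1/\|A\|$.

Take unit singular vectors with $Au=\tau u'$, $A^\top u'=\tau u$ and $\tau>0$. Put $\xi_k=\langle v_k,u\rangle$, $\eta_k=\langle\lambda_k,u'\rangle$ and $t=a_k\tau\in[c\tau,1]$. Then
$$\xi_{k+1}=(1-t^2)\xi_k-t\eta_k-a_k\langle p_{i_k},u\rangle,\qquad\eta_{k+1}=\eta_k+t\xi_{k+1}.$$
The homogeneous part $(\xi,\eta)\mapsto(\xi_+,\eta_+)$ satisfies
$$\xi_+^2+\eta_+^2=\xi^2+\eta^2-(1-t^2)(\xi_+-\xi)^2-t^2\xi^2.$$
Two consecutive maps preserve the norm of $(\xi,\eta)$ only if $\xi=0$ and $\xi_+=-t\eta=0$. By compactness, their product is a strict contraction, uniformly in the two values of $t$. The forcing is bounded, so $Av_k$ and $\lambda_k$ are bounded.

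It follows that $v_{k+1}-v_k$, $e_k$ and $s_kAx_k=Ax_0+\lambda_k-\lambda_0$ are bounded. If $P$ is the orthogonal projection onto $\ker A$, then $s_k\|x_k-Px_k\|\le C$. Thus $(s_k,Px_k,Pv_k)$ is a single run for the restriction of $h$ to $\ker A$. Lemma 3.1 gives $0\le s_k[h(Px_k)-h^*]\le C$, and $s_k\ge ck$ finishes the proof. ∎

For a matrix game we have $Q=\Delta_n$, $A=O$ and $r_i=0$. The opponent maximizes $\min_{x\in\Delta_n}\sum_i\pi_i\langle p_i,x\rangle$ over $\pi\in\Delta_N$. For almost every payoff matrix, both optimal strategies are unique.

**Theorem 3.6.** Consider a matrix game with unique optimal strategies $x^*$ and $\pi^*$.

(i) Let $\phi$ be the entropy and $v_0>0$. There is $\bar\delta>0$, depending on the game and the initial data, such that for $\delta\le\bar\delta$ and $0\le q\le1$,
$$h(x_k)-h^*=O(\beta_k)=O(k^{q/2-1}).$$

(ii) Let $\phi=\frac12\|\cdot\|^2$. Suppose that for some $i_*$ with $\pi^*_{i_*}>0$, the vector $p_{i_*}$ has a unique smallest entry, at a position $j_*$ with $x^*_{j_*}=0$. If $q=1$, then
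$$0<\limsup_{k\to\infty}\frac{\sqrt k}{\ln k}\,[h(x_k)-h^*]<\infty.$$
If $0<q<1$, or if $q=0$ and $\delta$ is small, then $h(x_k)-h^*=\Theta(k^{-q/2})$.

*Proof.* See Section 6. ∎

**Remark 3.7.** The divergence of $\sum w_k$ produces the logarithm in (1.2). In Theorem 3.4(i), the same divergence drives the Lyapunov function to zero. Luo's exponent $q=1$ is the largest for which the sum diverges.

**Remark 3.8.** These rates concern a fixed problem, so they do not conflict with [11]. We make no polynomial claim about the constants. For $q=1$, our proof reaches the $k^{-3/2}$ regime only after a time exponential in the initial energy. We do not know whether Theorem 3.4(ii) is sharp, or whether Theorem 3.6(i) needs $\delta$ to be small.

## 4. Proofs of Lemmas 3.1 and 3.2

Dividing $s_k,a_k,x_k,v_k,x$ and the $r_i$ by $a$, we may assume $a=1$. There are finitely many slopes, so there is $\sigma>0$ such that
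$$\text{the convex hull of any set of slopes contains }0\text{ or has distance at least }\sigma\text{ from }0.\tag{4.1}$$

### 4.1. Proof of Lemma 3.1

Fix $x$ and write $E_k=E_k(x)$. All constants below depend only on $\kappa$ and the slopes. Put $L_i(k)=s_k\ell_i(x_k)$ and $F_k=\max_iL_i(k)$. Then
$$L_i(k+1)=L_i(k)+a_k\ell_i(v_{k+1}),\qquad F_{k+1}\le L_{i_k}(k+1)+\kappa.\tag{4.2}$$
As in (2.3), $E_{k+1}\le E_k+\kappa$.

We use induction on $N$. If $N=1$, then
$$E_{k+1}-E_k=-\tfrac12a_k^2\|p_1\|^2\le-\tfrac12\|p_1\|\,\|v_{k+1}-v_k\|.$$
This gives the claim, since $v_k$ is constant when $p_1=0$. Now let $N\ge2$.

*Step 1: reduction.* Let $T$ be the span of the differences $p_i-p_j$. All slopes have the same component in $T^\perp$. The run therefore splits into a run in $T$ and a run in $T^\perp$ for a single linear function, and the energies add. So we may assume that $T$ is the whole space. We take $\sigma$ in (4.1) for the projected slopes, and small enough that
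$$\max_{i,j}\langle p_i-p_j,u\rangle\ge\sigma\|u\|\quad\text{for all }u.\tag{4.3}$$

*Step 2: rounds.* Suppose that the steps between times $t<t'$ omit an index. They form a $\kappa$-run for the maximum $h'\le h$ of the other pieces, and by (4.2) its energy satisfies $E_{t'}-E_t\le E'_{t'}-E'_t+\kappa$. Apply the induction hypothesis and allow one more step. We obtain $C_1,c_1>0$ such that
$$E_{t'}-E_t\le C_1-c_1\|v_{t'}-v_t\|\tag{4.4}$$
whenever the steps between $t$ and $t'$, apart from the last, omit an index.

Cut $[k,l]$ from the left into *rounds*, each the shortest stretch that uses all $N$ indices, followed by a remainder that omits an index. Then (4.4) holds on the remainder and on every subinterval of a round. It suffices to bound $\Phi(k,l)$ from above, where $\Phi$ is the subadditive quantity
$$\Phi(t,t')=E_{t'}-E_t+\tfrac{c_1}2\|v_{t'}-v_t\|.$$

For a round $[t,t']$, let $d=\max_{t\le u\le t'}\|v_u-v_t\|$. Splitting the round at a maximizer and using (4.4) twice gives $\Phi(t,t')\le2C_1-c_1d/2$. Call the round *calm* if $d\le B:=8C_1/c_1$. A calm round has $\Phi\le2C_1$, and any other round has $\Phi\le-2C_1$. So a sequence of rounds without two adjacent calm ones contributes at most $2C_1$.

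Call $t$ an *anchor* if two consecutive calm rounds start at $t$. If there is no anchor, then $\Phi(k,l)\le3C_1$. Otherwise $\Phi(k,l)\le7C_1+\Phi(t,t')$, where $t$ and $t'$ are the first and last anchors. It remains to bound $\Phi(t,t')$.

*Step 3: the pieces nearly agree at an anchor.* We claim that every anchor $t$ satisfies
$$|\ell_i(v_t)-\ell_j(v_t)|\le2\kappa+4GB\quad\text{for all }i,j.\tag{4.5}$$
Indeed, $i$ is used at a step $u$ of the first round, and $j$ at a step $u'>u$ of the second. By (4.2), $(L_i-L_j)(u+1)\ge-\kappa$ and $(L_i-L_j)(u'+1)\le\kappa$. Hence
$$\sum_{m=u+1}^{u'}a_m(\ell_i-\ell_j)(v_{m+1})\le2\kappa,$$
and $(\ell_i-\ell_j)(v_{m+1})\le2\kappa$ for some $m$. Since $\|v_{m+1}-v_t\|\le2B$ and $i,j$ are arbitrary, (4.5) follows. By (4.3), the first and last anchors satisfy
$$\|v_{t'}-v_t\|\le C.\tag{4.6}$$

If $0\notin\operatorname{conv}\{p_i\}$, then (4.1) and (4.6) give $t'-t\le C$, and we are done. Assume from now on that $0\in\operatorname{conv}\{p_i\}$.

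*Step 4: a dual certificate.* There is $\pi\in\Delta_N$ with
$$\sum_i\pi_ip_i=0,\qquad F_{t'}-\sum_i\pi_iL_i(t')\le C.\tag{4.7}$$
To see this, take the first $\lfloor B/\sigma\rfloor+1$ steps of the calm round starting at $t'$, or the whole round if it is shorter. Either a weighted average of the slopes used in these steps has norm less than $\sigma$, or all slopes are used. In both cases their convex hull contains $0$, which defines $\pi$.

By (4.5) and calmness, each difference $L_i-L_j$ changes by at most $C$ during these steps. So (4.2) gives $F_{t'}-L_i(t')\le C$ for each index used, proving (4.7).

*Step 5: comparison of the anchors.* Put $\tau=s_{t'}-s_t$ and consider the system
$$\omega\ge0,\qquad\sum_i\omega_i=\tau,\qquad\sum_i\omega_ip_i=v_t-v_{t'}.$$
It is solvable: take for $\omega_i$ the total step length spent on index $i$. By (4.6), $\tau\pi$ has a bounded residual. Hoffman's bound therefore gives a solution $\omega$ with $\|\omega-\tau\pi\|\le C$. For this solution,
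$$\tau h(x)\ge\sum_i\omega_i\ell_i(x)=\sum_i\omega_i\ell_i(v_t)+\langle v_t-v_{t'},x-v_t\rangle.$$
The last term cancels when we expand $\frac12\|v_{t'}-x\|^2-\frac12\|v_t-x\|^2$, so
$$E_{t'}-E_t\le F_{t'}-F_t-\sum_i\omega_i\ell_i(v_t)+\tfrac12\|v_{t'}-v_t\|^2.$$
The entries of $\omega-\tau\pi$ sum to zero, so by (4.5) replacing $\omega$ with $\tau\pi$ costs at most $C$. Since $\sum_i\pi_i\ell_i$ is a constant function, $\tau\sum_i\pi_i\ell_i(v_t)=\sum_i\pi_i[L_i(t')-L_i(t)]$. Thus
$$E_{t'}-E_t\le\Big[F_{t'}-\sum_i\pi_iL_i(t')\Big]-\Big[F_t-\sum_i\pi_iL_i(t)\Big]+C.$$
The first bracket is bounded by (4.7), and the second is nonnegative. With (4.6), this bounds $\Phi(t,t')$ and completes the induction. ∎

### 4.2. Proof of Lemma 3.2

Take $k=0$, and write $z_j=s_jx_j$, $g_j=p_{i_j}$ and $E_j=h(z_j)+\frac12\|v_j\|^2$. Suppose $E_W>E_0-1$. Lemma 3.1 on $[0,j]$ and $[j,W]$ gives $\|v_j-v_0\|\le B$ for $j\le W$, with $B$ independent of $W$.

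Choose $W=3m$ with $m>\max\{1,2B/\sigma\}$. By (4.1), the slopes used in each third of the window have $0$ in their convex hull.

For $j<l$, (4.2) gives $\langle g_l-g_j,z_{l+1}-z_{j+1}\rangle\ge-2\kappa$. Dividing by $s_{l+1}-s_{j+1}\ge1$, we get
$$\langle g_l-g_j,v_0\rangle\ge-2\kappa-2GB.$$
The first third contains a slope $g$ with $\langle g,v_0\rangle\ge0$, and the last third contains one with $\langle g,v_0\rangle\le0$. So $|\langle g_j,v_0\rangle|\le C$ for $j$ in the middle third, and $\langle g_j,z_t\rangle$ varies by at most $C$ over $0\le t\le W$. For $j,l$ in the middle third it follows that
$$h(z_{j+1})\le\langle g_j,z_{l+1}\rangle+C\le h(z_{l+1})+C\le\langle g_l,z_{j+1}\rangle+C.$$
Averaging over $l$ with weights that annihilate the slopes gives $h(z_{j+1})\le C$.

Let $P^\perp=\mathrm{Id}-P$. Hoffman's bound yields $\|P^\perp z_{j+1}\|\le C$. Using two consecutive indices, we find $j$ in the middle third with $\|P^\perp v_{j+1}\|\le C$. Then $E_{j+1}\le C+\frac12(\|Pv_0\|+B)^2$, and Lemma 3.1 gives $E_W\le C+\|Pv_0\|^2$. ∎

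## 5. Proof of Theorem 3.4

Runs are taken with respect to the inner product $\rho\langle\cdot,\cdot\rangle$, so their energy is the Lyapunov function of Section 2. The slopes in use are nonzero, so $\|v_{k+1}-v_k\|\ge ca_k$.

### 5.1. The case $\rho>1$

*Step 1: convergence.* By (2.4),
$$E_{k+1}(x)\le E_k(x)+w_k/2-ca_k^2.\tag{5.1}$$
Hence there is $K$ such that each *long* step, meaning $a_k>K\sqrt{w_k}$, lowers $E_k(x)$ by at least $w_k$. If step $k$ is not long, then by (2.5) the steps $k,\dots,2k$ form a $\kappa$-run at scale $c_0\sqrt{w_k/2}$, with $\kappa$ independent of $k$.

Applying Lemma 3.1 from the first step that is not long gives $E_l(x)\le E_k(x)+Cw_k$ for $k\le l\le2k$. Since $q>0$, summing over dyadic blocks extends this to all $l\ge k\ge1$. So $E_k(x)$ converges for each $x\in X^*$.

Let $P$ be the orthogonal projection onto $V=\operatorname{span}(X^*-X^*)$. Subtracting the Lyapunov functions of two solutions shows that $Pv_k$ converges. Its weighted averages $Px_k$ have the same limit. By Hoffman's bound, $\operatorname{dist}(x_k,X^*)\le C/s_k$. Therefore $x_k$ converges to a solution, and so does $y_k$, because $v_k$ is bounded and $a_k/s_k\to0$.

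Translate this solution to $0$ and take $h^*=0$. Then $Pv_k\to0$, and from some $k_0$ on, only pieces with $r_i=0$ are active at $x_k$ and $y_k$.

*Step 2: motion along the solution set.* For $d\in X^*$ and $k\ge k_0$, we have $\langle p_{i_k},d\rangle=\ell_{i_k}(d)\le0$. So $\langle v_k,d\rangle$ increases to its limit $0$. With $z_k=s_kx_k$, this gives
$$\langle z_k-z_{k_0},d\rangle\le(s_k-s_{k_0})\langle v_k,d\rangle\le0.\tag{5.2}$$
Let $d_k$ be the point of $X^*$ nearest to $x_k$, so that $\|z_k-s_kd_k\|\le C$. Taking $d=d_k$ in (5.2) gives $s_k\|d_k\|\le C+\|z_{k_0}\|$. Thus $z_k$ is bounded.

Now (5.2) gives $|\langle v_k,d\rangle|=O(1/s_k)$ for each $d\in X^*$. Since $X^*$ spans $V$ and $q\le1$,
$$\|Pv_k\|^2=O(k^{q-2})=O(w_k).$$

*Step 3: the upper bound.* Near $0$, $h$ equals the maximum of the pieces with $r_i=0$. This maximum is nonnegative and its zero set spans $V$, so Lemma 3.2 applies to it. Write $E_k=E_k(0)$. Starting from a large index, advance by one after a long step and by $W$ otherwise. The resulting times satisfy
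$$E_{k_{j+1}}\le\max\{E_{k_j}-c_2w_{k_j},\ C_2w_{k_j}\}$$
with constants $0<c_2\le C_2$.

Since $\sum_jw_{k_j}=\infty$ and $E_k\ge0$, we have $E_{k_j}\le2C_2w_{k_j}$ for infinitely many $j$. For large $j$ this inequality persists, because $(2C_2-c_2)w_{k_j}\le2C_2w_{k_{j+1}}$. With (2.4) we conclude that $E_k=O(w_k)$. Hence
$$h(x_k)=O(w_k/s_k)=O(k^{-1-q/2}).$$

*Step 4: the lower bound.* By (5.1), $a_k^2=O(w_k)$, so $s_k=O(k^{1-q/2})$. Suppose $h(x_k)=o(k^{-1-q/2})$. Then $P^\perp z_k=o(w_k)$. Taking differences twice and using $a_k\ge c_0\sqrt{w_k}$ gives first $P^\perp v_k=o(\sqrt{w_k})$ and then $P^\perp p_{i_k}\to0$. So $p_{i_k}\in V$ for large $k$.

The monotonicity in Step 2 gives $\sum_ka_k|\langle p_{i_k},d\rangle|<\infty$ for every $d\in X^*$. Hence $\sum_ka_k\|p_{i_k}\|<\infty$, which contradicts $s_k\to\infty$. ∎

### 5.2. The case $\rho=1$

Take $X^*=\{0\}$ and $h^*=0$. By (2.4), $E_k=E_k(0)=O(\ln k)$. So $x_k,y_k\to0$, and eventually only pieces with $r_i=0$ matter.

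Cut time into windows $[j,j+W]$ with $j\in W\mathbb N$, and call a window *regular* if $M_{j+1}=M_{j+W}$. The steps increase in a regular window. For large $j$ they therefore form a $\kappa$-run at scale $a_j$, with $\kappa$ independent of $W$. Taking $W$ from Lemma 3.2,
$$E_{j+W}\le\max\{E_j-a_j^2,\ C_3a_j^2\}.\tag{5.3}$$
Since $M_k=O(k^3)$, only $O(\ln k)$ windows before time $k$ are irregular. Thus
$$\sum_{t\ge j,\ [t,t+W]\text{ irregular}}\frac1t=O\Big(\frac{\ln j}j\Big).\tag{5.4}$$

We first show that $a_k$ is bounded. Let $\bar E_k=\max\{1,E_0,\dots,E_k\}$. Then $a_k^2\le C\bar E_{k+1}$, so $s_k\le Ck\bar E_k^{1/2}$.

Suppose a regular window has $E_{j+W}>\max\{E_j,\bar E_{j+W}/2\}$. Then (5.3) gives $a_j^2\ge c\bar E_{j+W}$. By (2.4), each of its steps satisfies
$$E_{t+1}-E_t\le\frac{w_t}2-\frac{ca_t^3}{s_{t+1}}\le\frac{\delta-c\bar E_{j+W}}{2j}.$$
The energy increased over the window, so $\bar E_{j+W}\le C$.

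If $\bar E_k\to\infty$, no late regular window is therefore of this kind. The irregular windows raise the energy by a bounded total, by (2.4) and (5.4). So $\bar E_k\le\bar E_k/2+C$, a contradiction. Hence $E_k$ and $a_k$ are bounded.

Since $a_j^2\ge c/j$, (5.3) and (5.4) show that infinitely many regular windows satisfy $E_{j+W}\le C_3a_j^2$. Given a large $k$, take the last such window with $j+W\le k$. Then
$$0\le E_k\le C_3a_j^2-c\ln(k/j)+C(\ln j)/j.$$
This forces $k\le Cj$. Using $ja_j\le Cs_j$ and $s_j\ge c\sqrt j$, we obtain $h(x_k)\le E_k/s_j\le C/j\le C/k$. ∎

## 6. Proof of Theorem 3.6

Subtracting a constant from all payoffs does not change the iterates, so assume $h^*=0$. Let $I=\operatorname{supp}\pi^*$, $J=\operatorname{supp}x^*$ and $\bar p=\sum_i\pi_i^*p_i\ge0$. Every matrix game has a strictly complementary optimal pair [5]. By uniqueness,
$$\bar p_j=0\iff j\in J,\qquad\langle p_i,x^*\rangle=0\iff i\in I.$$
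Write $E_k=E_k(x^*)$ and
$$m_k=s_k\langle\bar p,x_k\rangle=\langle\bar p,x_0\rangle+\sum_{t<k}a_t\langle\bar p,v_{t+1}\rangle\le s_kh(x_k).$$

Let $\pi_k\in\Delta_N$ be the distribution of $i_0,\dots,i_{k-1}$ with weights $a_t/(s_k-1)$. Summing (2.3) and using $w_t\le\sqrt\delta\,a_t/c_0$ gives
$$h(x_k)-\min_{x\in\Delta_n}\sum_i\pi_{k,i}\langle p_i,x\rangle\le\frac{C+\frac12\sum_{t<k}w_t}{s_k-1}\le\frac C{s_k-1}+\frac{\sqrt\delta}{2c_0}.\tag{6.1}$$
By uniqueness and compactness, $(x_k,\pi_k)$ is as close to $(x^*,\pi^*)$ as we wish once $s_k$ is large and $\delta$ is small. If $q>0$, the middle expression in (6.1) tends to zero, so $(x_k,\pi_k)\to(x^*,\pi^*)$ for every $\delta$.

### 6.1. The entropy

*Step 1: localization.* Let $\delta\le1$, so that the constants in Lemma 2.1 do not depend on $\delta$ or $q$. The vector $v_k$ is proportional, entrywise, to $v_0\exp(-(s_k-1)\sum_i\pi_{k,i}p_i)$. By (6.1), for $S$ large and $\bar\delta$ small, $s_k\ge S$ implies that only pieces in $I$ are active at $x_k$ and $y_k$, and that
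$$v_{k,j}\le Ce^{-cs_k}\quad\text{for }j\notin J.\tag{6.2}$$
The constants in (6.2) remain valid when we increase $S$ or decrease $\bar\delta$. In particular, the nondecreasing sequence $m_k$ is bounded.

Let $k_1$ be the first index with $s_{k_1}\ge S$. By (2.4), $E_{k_1}\le E_0+C\sqrt\delta\,S\le E_0+1$, provided $\bar\delta$ is chosen after $S$. If $|I|=1$, then $e_k=0$ for $k\ge k_1$, and (2.3) shows that $E_k$ is bounded. So assume $|I|\ge2$.

*Step 2: reduction to the optimal face.* Let $T$ be the space of vectors supported on $J$ whose entries sum to zero, and let $f(u)=\max_{i\in I}\langle p_i,u\rangle$. Since $x^*$ is unique, $f>0$ on $T\setminus\{0\}$. So $u\mapsto(\langle p_i,u\rangle)_{i\in I}$ maps $T$ injectively into the hyperplane $(\pi^*)^\perp\subset\mathbb R^I$.

This map is onto. Otherwise there is a nonzero $\xi\in\mathbb R^I$ with $\sum_i\xi_i=0$ and $\sum_i\xi_ip_i\perp T$. This vector is constant on $J$ and orthogonal to $x^*$, so it vanishes on $J$. Then $\pi^*+t\xi$ is optimal for small $t$, a contradiction.

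It follows that no $p_i$ with $i\in I$ is constant on $J$. It also follows that there is a unique linear map $\Pi:\mathbb R^n\to T$ with
$$\langle p_i,\Pi u\rangle=\langle p_i-\bar p,u\rangle\quad\text{for }i\in I.$$
It is the identity on $T$, and $\Pi x^*=0$. For $k\ge k_1$, set
$$\widetilde E_k=E_k-m_k=f(s_k\Pi x_k)+D(x^*,v_k).$$
Pinsker's inequality gives $D(v',v)\ge\frac12\|v'-v\|_1^2\ge\|v'-v\|^2$, since the entries of $v'-v$ sum to zero. So (2.4) yields
$$\widetilde E_{k+1}-\widetilde E_k\le\tfrac12w_k-\tfrac12\|v_{k+1}-v_k\|^2.\tag{6.3}$$

We shall choose $S$, $\bar\delta$ and $\overline W$ so that the following holds.

> **Claim.** If $k\ge k_1$ and $1\le\widetilde E_k\le E_0+2$, then $\widetilde E_l\le\widetilde E_k$ for some $l\in(k,k+\overline W]$.

Together with (6.3), the claim shows that $\widetilde E_k$ is bounded. Then so is $E_k$, which proves (i).

*Step 3: long steps.* Let $k$ be as in the claim. The entries of $v_k$ on $J$ are bounded below, and the logarithm of some ratio of two of them changes by at least $ca_k$ in one step. Hence $\|v_{k+1}-v_k\|\ge c\min\{a_k,1\}$. By (6.3), there is $K$, independent of $S$ and $\delta$, such that $l=k+1$ works when $a_k>K\sqrt{w_k}$ and $\bar\delta\le K^{-2}$.

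Otherwise put $a=c_0\sqrt{w_k/2}$. By (2.5), there is $\kappa$, independent of $S$ and $\delta$, such that $a_t\in[a,\kappa a]$ and $e_t\le(\kappa-1)a^2$ for $k\le t\le2k$.

*Step 4: freezing the metric.* Fix $\bar v$ in the compact set
$$\mathcal K=\{v\in\Delta_n:\operatorname{supp}v\subset J,\ D(x^*,v)\le E_0+2\}.$$
Give $T$ the norm $\|u\|_{\bar v}^2=\sum_{j\in J}u_j^2/\bar v_j$. In this metric the slopes of $f$ are $Hp_i$, where $H=\operatorname{diag}(\bar v)-\bar v\bar v^\top$. Let $W=W(\bar v)$ be given by Lemma 3.2, in which now $P=0$.

Assume $k\ge W$ and put $\varepsilon=\|v_k-\bar v\|+a$. For $k\le t\le k+W$, define
$$d_t=\sum_{j=k}^{t-1}a_jp_{i_j},\qquad u_t=\Pi v_k-Hd_t,\qquad\zeta_t=s_k\Pi x_k+\sum_{j=k}^{t-1}a_ju_{j+1}.$$
Since $v_t=v_ke^{-d_t}/\langle v_k,e^{-d_t}\rangle$, Taylor expansion gives $v_t=v_k-Hd_t+O(\varepsilon a)$. Hence $s_t\Pi x_t=\zeta_t+O(\varepsilon a^2)$. The implied constants depend on $W$ and $\kappa$, but not on $k$, $S$ or $\delta$.

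We have $e_t=f(s_{t+1}\Pi x_{t+1})-\langle p_{i_t},s_{t+1}\Pi x_{t+1}\rangle$. So for small $\varepsilon$, the sequence $(s_t,\zeta_t/s_t,u_t)$ is a $\kappa$-run for $f$ at scale $a$, with energy $\mathcal H_t=f(\zeta_t)+\frac12\|u_t\|_{\bar v}^2$.

Using $\langle d_t,x^*\rangle=0$ and $\langle d_t,v_k\rangle\ge\langle d_t,\Pi v_k\rangle$, we find
$$\begin{aligned}
D(x^*,v_t)-D(x^*,v_k)&=\ln\langle v_k,e^{-d_t}\rangle\\
&=-\langle d_t,v_k\rangle+\tfrac12\langle d_t,Hd_t\rangle+O(\varepsilon a^2)\\
&\le\tfrac12\|u_t\|_{\bar v}^2-\tfrac12\|u_k\|_{\bar v}^2+O(\varepsilon a^2).
\end{aligned}$$
Therefore $\widetilde E_{k+W}-\widetilde E_k\le\mathcal H_{k+W}-\mathcal H_k+O(\varepsilon a^2)$.

Because $\widetilde E_k\ge1$, either $f(\zeta_k)\ge\frac12$ or $\|v_k-x^*\|\ge c$. Also $u_k=v_k-x^*+O(\varepsilon)$. So $\mathcal H_k\ge c$ for small $\varepsilon$, and Lemma 3.2 then gives $\mathcal H_{k+W}\le\mathcal H_k-a^2$. Hence there is $\varepsilon(\bar v)>0$ such that $\varepsilon\le\varepsilon(\bar v)$ implies $\widetilde E_{k+W}\le\widetilde E_k$.

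*Step 5: choice of constants.* Cover $\mathcal K$ by finitely many balls with centers $\bar v$ and radii $\varepsilon(\bar v)/3$. Let $\overline W$ be the largest of their values $W(\bar v)$, and $\underline\varepsilon$ the smallest of their radii.

The normalized restriction of $v_k$ to $J$ lies in $\mathcal K$. So (6.2) gives $\operatorname{dist}(v_k,\mathcal K)\le\underline\varepsilon$ when $S$ is large. A large $S$ also ensures $k_1\ge\overline W$, by Lemma 2.1. Fix such an $S$. Then choose $\bar\delta$ to meet the earlier requirements and to ensure $a\le\underline\varepsilon$. Step 4 now applies at one of the centers, which proves the claim. ∎

### 6.2. The Euclidean distance

Let $\gamma>0$ be the gap between the two smallest entries of $p_{i_*}$. We claim that
$$i_t=i_*\quad\Longrightarrow\quad v_{t+1,j_*}\ge\min\{\gamma a_t/2,1\}\ge c\sqrt{w_t}.\tag{6.4}$$
Shift $p_{i_*}$ by a constant vector so that its smallest entry is $0$. The projection has the form $v_{t+1}=(v_t-a_tp_{i_*}+\tau\mathbf 1)_+$, and $\tau\ge0$ because the entries sum to one. If $\tau\ge\gamma a_t/2$, the claim is immediate. Otherwise each coordinate $j\ne j_*$ loses at least $\min\{v_{t,j},\gamma a_t/2\}$. All this mass goes to $j_*$, and (6.4) follows again.

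By (6.1), $\pi_{k,i_*}\ge\pi^*_{i_*}/2$ for large $k$. So the partial sums of $a_t(\mathbf 1_{\{i_t=i_*\}}-\pi^*_{i_*}/2)$ are bounded below. Sum by parts against the nonincreasing sequence $\sqrt{w_t}$. With (6.4), $\bar p_{j_*}>0$ and (2.4), this gives
$$c\,\Sigma_k-C\le m_k\le s_kh(x_k)\le E_0+\frac12\sum_{t<k}w_t,\qquad\Sigma_k:=\sum_{t<k}a_t\sqrt{w_t}.\tag{6.5}$$

If $q<1$, then $\Sigma_k\ge(s_k-1)\sqrt{w_k}\to\infty$. So $h(x_k)\ge c\sqrt{w_k}$ for large $k$, which matches (1.2).

If $q=1$, then $\Sigma_k\ge c_0\sum_{t<k}w_t$, so $s_kh(x_k)=\Theta(\ln k)$. If $s_k/\sqrt k$ tended to infinity, summation by parts would give $\Sigma_k/\ln k\to\infty$, contradicting (6.5). Thus $s_k\le C\sqrt k$ along a subsequence. Since $s_k\ge c\sqrt k$ for all $k$, (ii) follows. ∎

## 7. Examples

The following are direct applications of the theorems. We report no numerical experiments.

**7.1. Least absolute deviations.** Let $h(x)=\|Bx-d\|_1$ and $\phi(x)=\|x\|^2$, and keep Luo's tolerance $\delta_k=\beta_k/k$. For any data and starting point, UAPD either meets a zero subgradient or has the exact rate $k^{-3/2}$ in the sense of Theorem 3.4(i). No rank condition on $B$ is needed.

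**7.2. Basis pursuit.** Minimize $h(x)=\|x\|_1$ subject to $Ax=b$, using only subgradients of $h$. With $\delta_k=\beta_k$, Theorem 3.5 gives $O(1/k)$ for both the objective residual and the constraint violation.

**7.3. Matrix game.** On $\Delta_3$, take $p_1=(1,-1,-2)$ and $p_2=(-1,1,3)$. The unique optimal strategies are $x^*=(\frac12,\frac12,0)$ and $\pi^*=(\frac12,\frac12)$. Theorem 3.6(ii) applies with $i_*=1$ and $j_*=3$. For small $\delta$, the objective residual behaves as follows.

| Tolerance | Entropy | Euclidean distance |
|---|---|---|
| $\delta\beta_k/k$ | $O(k^{-1/2})$ | at least $ck^{-1/2}\ln k$ infinitely often |
| $\delta\beta_k$ | $O(1/k)$ | eventually bounded away from $0$ |

## Appendix A. Proof of Lemma 2.1

Put $\theta=1+M_0^{-1/2}$. Every trial step is at most $\sqrt{s_k/M_0}$, so every trial value of $s_{k+1}$ is at most $\theta s_k$. If $i$ is active at $y$, then
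$$h(x)-\ell_i(x)\le2G\|x-y\|\le\frac M2\|x-y\|^2+\frac{2G^2}M.$$
Hence every trial with $M\ge4G^2\theta s_k/w_k$ is accepted. Since $s_k/w_k$ increases, induction gives
$$M_{k+1}\le\max\{M_0,\ 8G^2\theta s_k/w_k\}\le Cs_k/w_k.$$
It follows that $a_k^{-2}\le(C+\delta\|A\|^2)/w_k$.

The sequence $\tau_k=a_k/\sqrt{s_k}=(M_{k+1}+s_k\|A\|^2)^{-1/2}$ is nonincreasing, and
$$\frac{\tau_k}{2\theta}\le\sqrt{s_{k+1}}-\sqrt{s_k}\le\frac{\tau_k}2.$$
Summation gives $\sqrt{s_k}\le1+k/(2\sqrt{M_0})$ and $k\tau_k\le2\theta\sqrt{s_k}$, that is, $ka_k\le2\theta s_k$. For $k\le t\le2k$, we get $\sqrt{s_t}\le\sqrt{s_k}+k\tau_k/2\le(1+\theta)\sqrt{s_k}$. Thus $a_t\le(1+\theta)a_k$. ∎

## References

1. H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.
2. R. I. Boţ, J. Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.
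3. O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146:37–75, 2014.
4. J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 49:21–48, 2021.
5. A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
6. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
7. U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.
8. L. Jiang, K. Tang, and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
9. J. Lazarsfeld, G. Piliouras, R. Sim, and S. Skoulakis. Optimism without regularization: Constant regret in zero-sum games. arXiv:2506.16736, 2025.
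10. H. Luo. A universal accelerated primal-dual method for convex optimization problems. arXiv:2211.04245, 2022.
11. A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
12. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.
13. Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 152:381–404, 2015.
14. J. Robinson. An iterative method of solving a game. *Ann. of Math.*, 54:296–301, 1951.
15. V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. In *Advances in Neural Information Processing Systems*, 2017.
16. J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *Advances in Neural Information Processing Systems*, 2018.
17. T. Yang and Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. arXiv:1512.03107, 2015.
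18. A. Zoll and B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505, 2026.
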